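# Removing End Components from Stochastic Games Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** End components (ECs) are the main obstacle to value iteration with precision guarantees. In Markov decision processes they are collapsed in advance. In stochastic games they are either treated anew in each iteration or perturbed away, which changes the values. We show that they can be removed in advance and exactly. From the graph of a turn-based reachability game alone, we build an EC-free game with the same values. It uses only copies of the given distributions, and has quadratic size if these have boundedly many outcomes. For graph-based constructions that copy the given distributions and may add fixed ones, we prove that some duplication is unavoidable. Quadratic size is necessary if the construction must, like ours, stay exact when the minimizing player picks each distribution from a finite set. Finally, we show that the delay mechanism proposed for sound value iteration, as specified in its conference version, can fail to terminate. We give a geometrically convergent variant that needs neither delays nor a larger game.

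## 1 Introduction

*Value iteration* approximates reachability probabilities in Markov decision processes (MDPs) and turn-based stochastic games (SGs). To guarantee a precision, it needs an upper bound that converges to the value. Such bounds get stuck in *end components* (ECs), where the players can together keep the play forever. In an MDP this is settled before any numerical work, by collapsing every maximal EC into one state [4, 10]. Collapsing looks only at the graph and preserves all values.

In an SG, the states of an EC can have different values, so collapsing is unsound. One way around this is to treat ECs during the iteration, guided by the current estimates. Deflating [13, 14], widest paths [19, 20] and the recent algorithm for parity objectives [18] work like this. The other way is Condon's reduction to stopping games [7], which adds an exponentially small stopping probability to every move. It changes the values, which have to be recovered by rounding, and it is regarded as impractical [15].

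*Sound value iteration* (SVI) [21] makes the problem particularly visible, since it has no per-state upper bound to deflate. Azeem, Křetínský and Weininger [2] first extend SVI to EC-free games. For games with ECs, they compute a recursive hierarchy of best exits in every iteration, and they add a delay action so that steps are still counted exactly.

This hierarchy amounts to an order in which the states of an EC make their way out, and the right order depends on the probabilities. We ask: **can all these orders be built into the game at once, so that the EC-free algorithm applies unchanged? How large must such a game be?** There are exponentially many orders, but quadratic size turns out to suffice.

*Our results* are the following.

- We give an exact, polynomial-time, graph-based removal of ECs from SGs (Sec. 3). A game with $m$ transitions, maximal ECs of at most $\kappa$ states and distributions with at most $d$ outcomes becomes an EC-free game with at most $(d+1)\kappa m$ transitions.
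- We prove two lower bounds for constructions that copy the given distributions and may add fixed ones (Sec. 4). First, one copy of each distribution is not always enough. Second, $\Omega(m^2)$ copies can be necessary, already for $d=3$, if the construction must also be exact for finite *sets* of distributions. Our construction has this property, so it is optimal among those that do, for fixed $d\ge3$.
- We give a small game on which the delay-based algorithm of [2] does not terminate. We then show that choosing the order on the fly yields an SVI for all SGs, with $O(m\log m)$ operations per iteration and an explicit geometric rate (Sec. 5).

*Ideas taken from elsewhere.* Orders that witness progress towards the target appear in the permutation algorithm of Gimbert and Horn [9] and in ranking-function certificates [6]. Counters that turn progress into a safety condition are familiar from parity games [3]. Letting a player pick the successor of a random state is used in qualitative reductions [5] and in widest path games [20]. Our step is to let the player only *nominate* a successor while the true distribution is still sampled, and to reset the counter when the nomination fails. The lower bound ends in a subsequence argument of the kind used for non-adaptive shortest-path algorithms [8].

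These results concern the structure of ECs. We do not claim a better worst-case bound for solving SGs, and we report no experiments.

## 2 Preliminaries

### 2.1 Arenas and values

We use explicit chance states. An SG in the sense of [2] takes this form when every state-action pair is made a chance state and the targets are merged. Conversely, a chance state is a state with a single action.

**Definition 2.1 (Arena).** An *arena* $\mathcal A$ has a finite set $S$ of states. It consists of two *terminals*, the target $\mathsf f$ and the sink $\mathsf z$, and of Maximizer, Minimizer and chance states. Each non-terminal $s$ has a non-empty list of successors $s_1,\dots,s_{d(s)}$, possibly with repetitions. The pairs $(s,i)$ are the *transitions*.

A *valuation* $P$ gives each chance state $c$ a *menu* $P_c$, which is a finite non-empty set of full-support distributions on $\{1,\dots,d(c)\}$. It is *ordinary* if all menus are singletons.

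An arena with an ordinary valuation is a usual SG. Under a general valuation, Minimizer picks a distribution from the menu at each visit, as in robust models with uncertain probabilities.

For $x\colon S\to\mathbb R$, write $x[s]=(x(s_1),\dots,x(s_{d(s)}))$. The Bellman operator on $[0,1]^S$ is given by $\mathcal B(x)(\mathsf f)=1$, $\mathcal B(x)(\mathsf z)=0$ and

$$
\mathcal B(x)(s)=\begin{cases}\max_i x(s_i)&\text{at Maximizer states,}\\ \min_i x(s_i)&\text{at Minimizer states,}\\ \min_{p\in P_s}p\cdot x[s]&\text{at chance states.}\end{cases}
$$

The *value* $V$ is the probability of reaching $\mathsf f$ under optimal play. It is the least fixpoint of $\mathcal B$ (see e.g. [13]). By the Knaster–Tarski theorem, $\mathcal B(x)\le x$ implies $V\le x$.

A Markov chain is *absorbing* if every state can reach a terminal. A function is *harmonic* at a state if it equals its expectation after one step. In an absorbing chain, the probability of reaching $\mathsf f$ is the only function that is $1$ at $\mathsf f$, $0$ at $\mathsf z$ and harmonic elsewhere.

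### 2.2 End components

**Definition 2.2 (End component).** A non-empty set $T$ of non-terminals is *closed* if every player state in $T$ has a successor in $T$ and every chance state in $T$ has all its successors in $T$. An *EC* is a closed set that induces a strongly connected graph. A *MEC* is an inclusion-maximal EC.

The MECs are disjoint and computable in polynomial time. Every closed set contains an EC, namely any bottom strongly connected component of the graph it induces.

**Lemma 2.3.** *Let $\mathcal A$ be EC-free.*

1. *Its states have a* progress order*: a linear order, starting with the terminals, in which every player state comes after all its successors and every chance state comes after some successor.*
2. *$\mathcal B$ has a unique fixpoint, even if the menus are arbitrary non-empty compact sets of full-support distributions. The fixpoint depends continuously on the menus in the Hausdorff metric.*
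3. *If $x\le\mathcal B(x)$, then $x\le V$.*

*Proof.* (1) List the terminals first. The set of unlisted states is never closed, so we can always append a state that violates closedness.

(2) Let $x,y$ be fixpoints with $\mu=\max(x-y)>0$, and let $s$ be the first state at which the maximum is attained. If $s$ is a player state, then $x(s)-y(s)\le\max_i(x-y)(s_i)<\mu$. If it is a chance state and $p$ minimizes $p\cdot y[s]$, then $x(s)-y(s)\le p\cdot(x-y)[s]<\mu$. Both are contradictions.

The operator is jointly continuous in $x$ and the menus. Hence, when the menus converge, every limit point of the fixpoints is the unique fixpoint for the limit menus. Compactness of $[0,1]^S$ gives continuity.

(3) By Knaster–Tarski, $x$ lies below the greatest fixpoint, which is $V$. ∎

## 3 Removing end components before the analysis

We first isolate the order behind a hierarchy of best exits. We then build a game in which Maximizer can follow any such order without the game having to store it.

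### 3.1 Exit orders

The following is a version of the attractor structure used in [2, 9]. We prove it for general valuations.

**Lemma 3.1.** *For every arena and valuation, the states of positive value have an* exit order*. This is a list starting with $\mathsf f$ in which*

- *every Maximizer state has an earlier successor of the same value,*
- *every Minimizer state has only earlier successors, and*
- *every chance state has an earlier successor.*

*Proof.* Start with $\mathsf f$ and append states of positive value as long as the conditions allow. Suppose some remain unlisted. Let $\mu>0$ be their largest value, and let $X$ be the set of unlisted states of value $\mu$. Consider $s\in X$.

If $s$ is a Maximizer state, each of its successors lies in $X$ or has value below $\mu$. If it is a Minimizer state, it has an unlisted successor, which has value at least $\mu$ and so lies in $X$. If it is a chance state, all its successors are unlisted and have value at most $\mu$. A full-support average of these values equals $\mu$, so all successors lie in $X$.

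Thus, for small $\epsilon>0$, the function $x=V-\epsilon\mathbf 1_X$ satisfies $\mathcal B(x)\le x$ on $X$. Outside $X$, the same inequality holds by monotonicity. Hence $V\le x$, a contradiction. ∎

### 3.2 Nominations and counters

Inside a MEC, we keep a counter that decreases with each move. Maximizer loses when it runs out. Before each chance move, Maximizer nominates one outcome. If that outcome occurs, the counter decreases as usual. Any other outcome resets it.

A long enough streak of nominated outcomes forces the play out of the MEC, so no EC survives. Yet a Maximizer who follows an exit order never exhausts the counter.

Formally, every state $s$ of a MEC $T$ is replaced by states $(s,i)$ for $1\le i\le|T|$, and we put $\mathrm{top}(s)=(s,|T|)$. A state $s$ outside all MECs is kept, with $\mathrm{top}(s)=s$ and with successors $\mathrm{top}(s_j)$. For a move from $T$ to a state $t$ with counter $i$, let

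$$
t{\downarrow}i=\begin{cases}\mathrm{top}(t)&\text{if }t\notin T,\\ (t,i-1)&\text{if }t\in T\text{ and }i>1,\\ \mathsf z&\text{if }t\in T\text{ and }i=1.\end{cases}
$$

> **The arena $\widehat{\mathcal A}$ inside a MEC $T$.**
>
> - For a player state $s\in T$, the state $(s,i)$ has the same owner and has successors $s_j{\downarrow}i$.
> - For a chance state $c\in T$, the state $(c,i)$ belongs to Maximizer and has successors $(c,i,j)$ for $1\le j\le d(c)$.
> - The state $(c,i,j)$ is a chance state with the menu of $c$. Its $j$-th successor is $c_j{\downarrow}i$. For $k\ne j$, its $k$-th successor is $\mathrm{top}(c_k)$.

**Theorem 3.2.** *Let $\mathcal A$ have $m$ transitions, at most $d$ transitions per chance state and at most $\kappa\ge1$ states per MEC. Then $\widehat{\mathcal A}$ is computable from $\mathcal A$ in polynomial time, has at most $(d+1)\kappa m$ transitions and is EC-free. For every valuation, its value $\widehat V$ satisfies*

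$$\widehat V(\mathrm{top}(s))=V(s)\qquad\text{for all }s\in S.$$

*Proof.* *Size.* For each counter value, a player state $s$ contributes $d(s)$ transitions and a chance state $c$ contributes $d(c)+d(c)^2$.

*No ECs.* Suppose $U$ is an EC of $\widehat{\mathcal A}$. Project it to $\mathcal A$ by forgetting counters and nominations. If $U$ contains $(c,i)$ for a chance state $c$, then it contains some $(c,i,j)$ together with all its successors. Hence the projection is closed and strongly connected, and so lies in one MEC $T$.

Let $i$ be the least counter in $U$. Then $U$ contains a state $(s,i)$ with $s$ a player state, or a state $(c,i,j)$. In either case it contains a successor $t{\downarrow}i$ with $t\in T$. This successor is $\mathsf z$ or has counter $i-1$, a contradiction.

*Upper bound.* Give every state of $\widehat{\mathcal A}$ the value of its projection. The Bellman operator of $\widehat{\mathcal A}$ does not increase this function, since redirecting a transition to $\mathsf z$ can only lower the result. Hence $\widehat V(\mathrm{top}(s))\le V(s)$.

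*Lower bound.* Fix an exit order. For a state $s$ of positive value in a MEC $T$, let $\mathrm{rk}(s)\in\{1,\dots,|T|\}$ be its position among the listed states of $T$. Define $y$ as follows:

- $y(s)=V(s)$ for $s$ outside all MECs;
- $y(s,i)=V(s)$ if $V(s)>0$ and $i\ge\mathrm{rk}(s)$;
- $y(c,i,j)=V(c)$ if $V(c)>0$, $i\ge\mathrm{rk}(c)$ and $c_j$ is listed before $c$;
- $y=0$ everywhere else.

Then $y(\mathrm{top}(t))=V(t)$ for all $t$. Moreover, if $s\in T$, $i\ge\mathrm{rk}(s)$ and $t$ is listed before $s$, then $y(t{\downarrow}i)=V(t)$. Indeed, either $t\notin T$ or $1\le\mathrm{rk}(t)\le i-1$.

Consider a new state at which $y$ is positive. If it is a Maximizer state, Lemma 3.1 gives it a successor with the same $y$-value. If it is a Minimizer or chance state, each of its successors carries the value of the corresponding successor in $\mathcal A$. The latter also holds for all states outside the MECs. So the Bellman operator does not decrease $y$, and Lemma 2.3(3) gives $y\le\widehat V$. ∎

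Every algorithm for EC-free games can therefore be applied to arbitrary SGs, without perturbation or rounding. This includes plain interval iteration and the EC-free SVI of [2, Alg. 1]. The same arena $\widehat{\mathcal A}$ serves for all probabilities with the given supports.

## 4 The cost of removing end components

For bounded $d$, the construction has size $O(m^2)$. We now show that this is optimal in a broad class of constructions.

**Definition 4.1 (Removal).** Let $h$ be a state of $\mathcal A$. A *removal* is an EC-free arena $\mathcal A'$ with a distinguished state $h'$, in which each chance state is of one of two kinds. Either it carries a fixed full-support distribution, or it is a *copy* of a chance state $c$ of $\mathcal A$. A copy has $d(c)$ successors and receives the menu $P_c$.

The removal is *exact* if $h'$ and $h$ have the same value under every ordinary valuation. It is *robustly exact* if this holds under every valuation.

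No relation between the two graphs is assumed, and player states and fixed distributions are free of charge. The arena $\widehat{\mathcal A}$ is a robustly exact removal. So is the collapsed form of a maximizing MDP, because moving around in a MEC almost surely depends only on the supports. Collapsing uses at most one copy of each chance state.

**Theorem 4.2.** *The following hold for arenas with a distinguished state and at most three transitions per chance state.*

*(a) Some arena has no exact removal with at most one copy of each chance state.*

*(b) There are a constant $c_0>0$ and arenas with arbitrarily large numbers $m$ of transitions for which every robustly exact removal contains at least $c_0m^2$ copies.*

We build an arena whose valuations can line up its chance states in many different orders. We then show that a single progress order of the removal must reflect all of them.

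### 4.1 Arenas with many orders

Let $E$ be a set of $L\ge2$ elements. Let $\Pi$ be a non-empty family of orderings $(e_1,\dots,e_L)$ of $E$, all with the same first element. Extend each ordering by the same two new elements $e_{L+1},e_{L+2}$, and put $K=L+2$.

The arena $\mathcal A(\Pi)$ has two *arms*, $+$ and $-$, with terminals $o^+=\mathsf f$ and $o^-=\mathsf z$. Each arm has $K$ chance states, called *arm states*, one for each element. The states $e_{L+1},e_{L+2}$ are its *end states*. The distinguished state is the *hub* $h$, a chance state leading to the two states $e_1$. Within arm $\sigma$, the transitions are as follows.

- The successors of $e_{L+1}$ are $(e_{L+2},o^\sigma,h)$. Those of $e_{L+2}$ are $(o^\sigma,o^\sigma,h)$.
- The successors of $e\in E$ are two Maximizer states, its first and second *selector*, and then $h$.
- The $i$-th selector of $e$ has one successor for each $e'$ that stands $i$ places after $e$ in some extended ordering. This successor is a Minimizer state leading to $e'$ and to its own *switch*, a chance state with successors $(\mathsf f,\mathsf z)$.

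Fix orderings $\pi^+,\pi^-\in\Pi$ for the two arms, and let $\eta=1/(4K)$. Make the hub a fair coin. Let a switch move to $\mathsf f$ with probability $1-\eta$ if it agrees with the ordering of its arm, and with probability $\eta$ otherwise. Only the menus of the arm states remain to be chosen.

Write $(\sigma,j)$ for the $j$-th state of arm $\sigma$, with $(\sigma,j)=o^\sigma$ for $j>K$. Let $\mathcal M$ be the EC-free arena on the hub, the arm states and the terminals in which $(\sigma,j)$ has successors

$$(\sigma,j+1),\quad(\sigma,j+2),\quad h .$$

Let $\mathcal U$ be the set of choices of menus for which the value $v$ of $\mathcal M$ satisfies

$$\eta<v(-,K)<\dots<v(-,1)<v(h)<v(+,1)<\dots<v(+,K)<1-\eta. \tag{1}$$

By Lemma 2.3, $\mathcal U$ is open. It contains an ordinary valuation. To see this, put $v(h)=\frac12$ and $v(\pm,j)=\frac12\pm\frac j{2K+2}$. Each arm state then lies strictly between the hub and its two forward successors, so suitable full-support distributions make $v$ harmonic.

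**Lemma 4.3.** *On $\mathcal U$, the hub has the same value in $\mathcal A(\Pi)$ and in $\mathcal M$.*

*Proof.* By (1), $v$ extends to a fixpoint on $\mathcal A(\Pi)$: the Minimizer state in front of $e'$ gets $v(e')$ if its switch agrees with the ordering, and $\eta$ otherwise. So the value is at most this extension.

Now keep only the agreeing successor of each selector. This cannot increase the value. The resulting arena is EC-free, since a closed set would contain an arm state and hence all later states of its arm, including the terminal. It has the same fixpoint, which is therefore its value. ∎

### 4.2 From a removal to a Markov chain

For the rest of Secs. 4.2 and 4.3, let $\mathcal A'$ be a removal for $\mathcal A(\Pi)$ that is either robustly exact, or exact with at most one copy of each chance state. Let $p=(p_k)_k$ assign one distribution, possibly without full support, to each arm state $k$. It turns $\mathcal M$ into a Markov chain $\mathcal M(p)$.

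**Lemma 4.4.** *There are a set of* live *copies of arm states, a family of Markov chains $\mathcal N(p)$, and functions $g$ on $\mathcal A'$ and $v$ on $\mathcal M$ with the following properties.*

1. *$\mathcal N(p)$ arises from $\mathcal A'$ by fixing, independently of $p$, a transition at each player state and a full-support distribution at each non-live chance state. Live copies of $k$ use $p_k$.*
2. *Whenever both chains are absorbing, the probability of reaching $\mathsf f$ from $h'$ in $\mathcal N(p)$ equals the probability $\Phi(p)$ of reaching it from $h$ in $\mathcal M(p)$.*
3. *Both $g$ and $v$ are $1$ at $\mathsf f$ and $0$ at $\mathsf z$. The function $v$ satisfies (1) and is harmonic at $h$. The function $g$ is harmonic at all non-live non-terminals. Each live copy $b$ of $k$ has numbers $\alpha_b>0$ and $\beta_b$ with*

$$g[b]=\alpha_b\,v[k]+\beta_b\mathbf 1,\qquad g(b)=\alpha_b\,v(k)+\beta_b. \tag{2}$$

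*Proof.* Both cases use the following observation. Suppose finitely many families $\mathcal N_\theta$ satisfy item 1, and for each $p$ in a non-empty open set of full-support distributions, one of them reaches $\mathsf f$ from $h'$ with probability $\Phi(p)$. Then one of them satisfies item 2.

Indeed, by Cramer's rule all these probabilities are quotients of polynomials, whose denominators are non-zero whenever the chain is absorbing. After clearing denominators, we have finitely many polynomials whose product vanishes on an open set. One of them therefore vanishes identically.

*At most one copy.* Declare all copies of arm states live, and let $\theta$ range over the choices of transitions at player states. For each ordinary $p\in\mathcal U$, an optimal choice gives probability $\Phi(p)$, by exactness and Lemma 4.3. The observation yields $\mathcal N$.

Fix an ordinary $p^*\in\mathcal U$, and let $g$ and $v$ be the reachability probabilities in $\mathcal N(p^*)$ and $\mathcal M(p^*)$. Vary $p_k$ in a direction $\delta$ whose coordinates sum to $0$. The derivative of $\Phi$ is $n_k\,\delta\cdot v[k]$, where $n_k>0$ is the expected number of visits to $k$. Since $v[k]$ is not constant, $k$ must have a copy $b$. Its expected number of visits $n_b$ satisfies

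$$n_b\,\delta\cdot g[b]=n_k\,\delta\cdot v[k]\qquad\text{for all such }\delta .$$

So $n_b>0$, and the first equation of (2) holds with $\alpha_b=n_k/n_b$. Averaging it with $p_k^*$ gives the second.

*Robustly exact.* The idea is to find menus containing one distribution that is selected only by copies satisfying (2), apart from copies where the selection is irrelevant.

Call a copy of an arm state *flat* if its three successors have the same value. Choose $P\in\mathcal U$ with as few flat copies as possible. By continuity, non-flat copies stay non-flat near $P$. By minimality, the set of flat copies is then constant on an open neighbourhood $\mathcal U_0\subseteq\mathcal U$ of $P$.

Thicken each $P_k$ by a closed Euclidean disc of small radius $\rho$ in the plane of the probability simplex. Let $g$ and $v$ be the fixpoints of $\mathcal A'$ and $\mathcal M$ for these compact menus. For small $\rho$, $v$ satisfies (1).

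The *direction* of a non-constant $x\in\mathbb R^3$ is the unit vector along $x-\frac13(x_1+x_2+x_3)\mathbf 1$. The distributions minimizing $p\cdot x$ over a menu depend only on this direction. Let $X_k$ consist of the direction $\xi_k$ of $v[k]$ and the directions of all non-constant $g[b]$ with $b$ a copy of $k$. For $\xi\in X_k$, choose $q(\xi)\in P_k$ minimizing $q\cdot\xi$, and put

$$r(\xi)=q(\xi)-\rho\,\xi,\qquad P^*_k=P_k\cup\{r(\xi):\xi\in X_k\}.$$

The point $r(\xi)$ minimizes the product with $\xi$ over the thickened menu. It is the only minimizer in $P_k^*$. Indeed, it beats all of $P_k$, and for $\xi'\ne\xi$ we have

$$r(\xi')\cdot\xi\ \ge\ q(\xi)\cdot\xi-\rho\,\xi'\cdot\xi\ >\ r(\xi)\cdot\xi .$$

Hence $g$ and $v$ are also the values under the finite menus $P^*$, and $P^*\in\mathcal U_0$ for small $\rho$. Declare a copy $b$ of $k$ live if $g[b]$ has direction $\xi_k$. Then (2) holds.

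Now replace $r(\xi_k)$ in $P_k^*$ by a nearby distribution $p_k$, for every $k$. For all $p$ in a small open set, the new valuation lies in $\mathcal U_0$, and continuity gives the following.

- The state $k$ of $\mathcal M$ and the live copies of $k$ select $p_k$.
- Every other non-flat copy still selects its $r(\xi)$.
- Flat copies stay flat, so any fixed distribution can be used there.
- Every transition that is optimal at a player state was also optimal under $P^*$.

Apply the observation, with $\theta$ ranging over the choices of transitions that are optimal under $P^*$. It yields $\mathcal N$, and $g$ is harmonic at its non-live non-terminals by construction. ∎

### 4.3 Copies must appear in order

A word over $E$ *covers* an ordering $(e_1,\dots,e_L)$ if it has a subsequence $e_{j_1}\cdots e_{j_t}$ with $j_1=1$, $j_t\ge L-1$ and $j_{i+1}-j_i\in\{1,2\}$ for all $i<t$.

Fix a progress order of $\mathcal A'$. For each arm $\sigma$, go through the copies of its states $e\in E$ from last to first and write down the corresponding letters. This gives a word $w^\sigma$, which depends neither on the valuation nor on $\pi^+,\pi^-$.

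**Lemma 4.5.** *One of the words $w^+,w^-$ covers every ordering in $\Pi$.*

*Proof.* Otherwise choose $\pi^+$ not covered by $w^+$ and $\pi^-$ not covered by $w^-$, and apply Lemma 4.4. Below, a *path* is a path in $\mathcal N(p)$ for full-support $p$.

*Claim 1. Every path from $h'$ to a terminal contains a live copy of an end state.*

Suppose one does not. Fix full-support distributions at all arm states other than the end states. The path then has a probability $\epsilon>0$ that does not depend on the distributions at the end states. Depending on its terminal, either $\Phi\ge\epsilon$ for all full-support choices of these distributions, or $\Phi\le1-\epsilon$ for all of them.

In $\mathcal M$, however, only end states lead directly to a terminal. If the end states of arm $+$ return to the hub with probability tending to $1$, while arm $-$ stays fixed, then $\Phi\to0$. Exchanging the arms gives $\Phi\to1$. This is a contradiction.

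*Claim 2. Let $k=(\sigma,j)$ with $2\le j\le K$. Every path from $h'$ to a live copy of $k$ contains an earlier live copy of $(\sigma,j-1)$ or, if $j\ge3$, of $(\sigma,j-2)$.*

For every arm state $k'$, choose $p^\circ_{k'}$ with $p^\circ_{k'}\cdot v[k']=v(k')$ that is zero on a transition to $k$ and positive on all other transitions. This is possible by (1). Even without a transition to $k$, the state $k'$ has the hub strictly on one side and a forward successor strictly on the other. Now $v$ is harmonic for $\mathcal M(p^\circ)$, and by (2), $g$ is harmonic for $\mathcal N(p^\circ)$.

The chain $\mathcal M(p^\circ)$ is absorbing, since every arm state can move forward. Suppose $\mathcal N(p^\circ)$ had a recurrent class of non-terminals. Then $g$ would be constant on it. By (2), each live copy moves with positive probability to two states with different $g$-values, so the class would contain no live copy. It would thus be closed in $\mathcal A'$, which is impossible. So both chains are absorbing, and $g(h')=\Phi(p^\circ)$.

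The distribution $p^\circ_k$ has full support. Obtain $p'$ from $p^\circ$ by replacing it with a full-support $p'_k$ such that $\Delta=p'_k\cdot v[k]-v(k)>0$. All supports stay the same. Since $k$ is unreachable from $h$, we have $\Phi(p')=\Phi(p^\circ)=g(h')$.

In $\mathcal N(p')$, a step from a live copy $b$ of $k$ increases $g$ by $\alpha_b\Delta$ in expectation, and $g$ is harmonic at all other non-terminals. Writing $n_b$ for the expected number of visits to $b$, we obtain

$$\Phi(p')=g(h')+\Delta\sum_{b\text{ live copy of }k}n_b\,\alpha_b .$$

All these $n_b$ therefore vanish. So every path from $h'$ to such a copy uses a transition that has probability zero under $p'$. Only live copies of $(\sigma,j-1)$ and $(\sigma,j-2)$ have such transitions. This proves the claim.

Finally, there is a path from $h'$ to a terminal that strictly descends in the progress order: follow the fixed transition at player states, and take an earlier successor at chance states. Apply Claim 1 to this path, and then apply Claim 2 repeatedly to its prefixes. We find along it copies of $(\sigma,j_1),(\sigma,j_2),\dots$ for a single arm $\sigma$, where $j_1=1$, the steps are $1$ or $2$, and the last index exceeds $L$. Dropping the indices above $L$ shows that $w^\sigma$ covers $\pi^\sigma$, a contradiction. ∎

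### 4.4 Covering words are long

*Proof of Theorem 4.2(a).* Let $E=\{1,\dots,5\}$, and let $\Pi$ contain all orderings that start with $1$. With at most one copy of each state, the word given by Lemma 4.5 repeats no letter. Name the letters $2,\dots,5$ as $a_1,\dots,a_4$ in their order of appearance, with absent letters last. To cover $(1,a_4,a_3,a_2,a_1)$, the word would need $a_4$ or $a_3$ before $a_2$ or $a_1$. This is impossible. ∎

For part (b), we need many orderings in which each element has only a few possible followers. We take the Euler tours of an expander.

Let $\gamma=5\cdot10^{-5}$. By [16], there are a constant $D$ and arbitrarily large connected simple $D$-regular graphs $H$ whose random-walk matrix $Q$ has all eigenvalues, except the simple eigenvalue $1$, in $[-\gamma,\gamma]$. Let $H$ have $\nu$ vertices. Replace each edge by two opposite arcs, and let $E$ be the set of these $L=D\nu$ arcs. Let $\Pi$ be the set of Euler tours with a fixed first arc.

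**Lemma 4.6.** *For large $\nu$, every word covering all of $\Pi$ is longer than $L\lfloor\gamma\nu\rfloor$.*

*Proof.* By the BEST theorem [1], $|\Pi|$ is $((D-1)!)^\nu$ times the number of spanning arborescences with a given root. Since $D!\ge(D/\mathrm e)^D$ and $D\le2^D$, this gives

$$|\Pi|\ge(D/6)^L. \tag{3}$$

Suppose a word of length at most $L\lfloor\gamma\nu\rfloor$ covers $\Pi$. Cut it into $L$ consecutive blocks of at most $\gamma\nu$ letters. Let $W_a$ be the set of tails of the arcs in block $a$, and let $J_a$ be the coordinate projection onto $W_a$.

We use the standard estimate for expander walks [11]. For $n\ge1$, the matrix $Q^n$ differs from $\frac1\nu\mathbf 1\mathbf 1^{\mathsf T}$ by a matrix of operator norm at most $\gamma$. Therefore

$$\|J_aQ^nJ_{a'}\|\le\frac{\sqrt{|W_a||W_{a'}|}}{\nu}+\gamma\le2\gamma=10^{-4}. \tag{4}$$

A covered tour has a *pattern*, consisting of the indices $j_1<\dots<j_t$ and the blocks $a_1\le\dots\le a_t$ in which the corresponding letters are found. There are at most $2^L\cdot4^L$ patterns, and each has $t\ge L/2$.

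A tour is determined by the tails $x_1,\dots,x_L$ of its arcs. These form a walk from a fixed vertex, with $x_{j_i}\in W_{a_i}$ for all $i$. By (4), a random walk meets these conditions with probability at most $\sqrt\nu\,10^{-4(t-1)}\le10^4\sqrt\nu\,100^{-L}$. There are fewer than $D^L$ walks, so

$$|\Pi|\le10^4\sqrt\nu\,(8D/100)^L .$$

For large $\nu$, this contradicts (3). ∎

*Proof of Theorem 4.2(b).* For this family $\Pi$, every selector has at most $D^2+2$ successors. Hence $\mathcal A(\Pi)$ has $m=\Theta(\nu)$ transitions. By Lemmas 4.5 and 4.6, every robustly exact removal has more than $L\lfloor\gamma\nu\rfloor=\Omega(m^2)$ copies. ∎

*Remark 4.7.* For $n$-vertex digraphs with $O(n)$ edges, Eppstein [8] shows that non-adaptive shortest-path relaxation can require $\Omega(n^2/\log n)$ steps, and asks whether this can be improved. Lemma 4.6 gives $\Omega(n^2)$ for deterministic algorithms. In the line digraph of $H$, every tour is a Hamiltonian path from $e_1$. Giving its edges weight $0$ and all others weight $1$ forces the relaxation sequence to contain these edges in order. The tails of the relaxed edges thus spell a word covering $\Pi$.

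## 5 Sound value iteration without delays

The quadratic cost comes from preparing for all exit orders at once. An iterative algorithm can instead pick one order per iteration. This section considers only ordinary valuations.

SVI stores, for each undecided state $s\in S^?$, an affine function

$$F_s(x)=\mathsf{reach}_s+\mathsf{stay}_s\cdot x .$$

It also stores global bounds $l,u$ on the values in $S^?$, and reports the interval $[F_s(l),F_s(u)]$. Initially $F_s(x)=x$, $l=0$ and $u=1$. The terminals have $F_{\mathsf f}=1$ and $F_{\mathsf z}=0$.

### 5.1 Delays can last forever

We refer to the algorithm in Sec. 4 of the conference version of [2]. Minimizer chooses actions by their estimates at $l$. Maximizer takes the best exits of ECs and otherwise chooses by the estimates at $u$. A Maximizer state *delays*, keeping its old pair $(\mathsf{reach},\mathsf{stay})$, if the update would increase its estimate at $u$. The bounds $l,u$ change only when no state delays and all $\mathsf{stay}$ entries are below $1$.

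**Example 5.1.** We use states with actions, as in [2]. The Maximizer states $q,r,s$ have deterministic actions $q\to r$, $r\to s$, $s\to r$ and $s\to t$. The Minimizer states are $t,a,b$.

- State $a$ moves to $\mathsf f$.
- State $b$ has the single action $\frac14\mathsf f+\frac14\mathsf z+\frac12b$.
- State $t$ has that same action, and also the action $\frac12a+\frac12\mathsf z$.

All six states belong to $S^?$ under the partition of [2], although $a$ has value $1$. The other five have value $\frac12$. The only EC is $\{r,s\}$, with the single exit $s\to t$. The pairs $(\mathsf{reach},\mathsf{stay})$ evolve as follows.

| iteration | $t$ | $s$ | $r$ | $q$ |
|---|---|---|---|---|
| $1$ | $(0,\frac12)$ | $(0,1)$ | $(0,1)$ | $(0,1)$ |
| $2$ | $(\frac38,\frac14)$ | $(0,\frac12)$ | $(0,1)$ | $(0,1)$ |
| $3$ | $(\frac7{16},\frac18)$ | $(0,\frac12)$, delays | $(0,\frac12)$ | $(0,1)$ |
| $k\ge4$ | $(\frac12-2^{-k-1},2^{-k})$ | $(0,\frac12)$, delays | $(0,\frac12)$ | $(0,\frac12)$ |

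Minimizer changes action at $t$ after the first iteration. From then on, the upper estimate of $t$ is strictly above $\frac12$, so $s$ never accepts it. The bounds stay at $l=0$ and $u=1$, first because $\mathsf{stay}_q=1$ and then because of the delays. The interval at $r$ remains $[0,\frac12]$, and the algorithm does not terminate for any precision $\varepsilon\le\frac14$.

Exempting best exits from delaying does not help. In that case $s$ follows $t$, but $r$ delays with the pair $(0,\frac12)$ in every iteration from the fourth on.

### 5.2 Sweeping from the exits inwards

The example shows that upper estimates need not decrease in a game, because Minimizer chooses by the lower ones. We therefore drop monotonicity and make $\mathsf{stay}$ contract directly.

We update in place, as in the Gauss–Seidel variant of [21], and choose the order as we go, as in the Dijkstra-type procedure of [20]. First merge all states of value $0$ into $\mathsf z$. They are found by a standard attractor computation. Let $S^?$ be the remaining non-terminals.

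> **Algorithm 1: one sweep.** Set $R\gets S^?$. While $R\neq\emptyset$, apply the first applicable rule and remove the updated state from $R$.
>
> 1. If a chance state $c\in R$ has a successor outside $R$, set $F_c\gets\sum_ip_{c,i}F_{c_i}$.
> 2. Each Minimizer state $s\in R$ keeps track of one successor $t$ with currently least $F_t(l)$. If $t\notin R$ for some such $s$, set $F_s\gets F_t$.
> 3. Among the transitions from Maximizer states $s\in R$ to states $t\notin R$, take one with greatest $F_t(u)$, and set $F_s\gets F_t$.

Rule 3 takes the best exit of $R$. No ECs are computed.

As in [2, 21], decision values keep past choices valid when the bounds move. We attach them to individual comparisons, in the manner of parametric search [17]. Start with $\mathsf{dec}_u=0$ and $\mathsf{dec}_l=1$. Whenever a comparison concludes $F(u)\ge G(u)$, raise $\mathsf{dec}_u$ as far as needed for $F\ge G$ to hold on $[\mathsf{dec}_u,u]$. Whenever one concludes $F(l)\le G(l)$, lower $\mathsf{dec}_l$ as far as needed for $F\le G$ to hold on $[l,\mathsf{dec}_l]$. After each sweep, apply the usual geometric-series update:

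$$
\boxed{\begin{aligned}
u&\gets\min\Big(u,\ \max\Big(\mathsf{dec}_u,\ \max_{s\in S^?}\tfrac{\mathsf{reach}_s}{1-\mathsf{stay}_s}\Big)\Big),\\
l&\gets\max\Big(l,\ \min\Big(\mathsf{dec}_l,\ \min_{s\in S^?}\tfrac{\mathsf{reach}_s}{1-\mathsf{stay}_s}\Big)\Big).
\end{aligned}} \tag{5}
$$

**Theorem 5.2.** *Consider an SG with $m$ transitions, possibly with ECs. Let $\lambda_c$ be the least transition probability of the chance state $c$, and let $\lambda=\prod_c\lambda_c$. Every sweep is well defined and takes $O(m\log m)$ arithmetic operations and comparisons. After $k\geq1$ sweeps, all $s\in S^?$ satisfy*

$$F_s(l)\le V(s)\le F_s(u)\qquad\text{and}\qquad F_s(u)-F_s(l)\le(1-\lambda)^k(u-l).$$

*Proof.* *Rule 3 finds an exit.* When it is reached, every chance state in $R$ has all its successors in $R$, and every Minimizer state in $R$ has one there. Among the states of largest value in $R$, let $s^*$ be the first in an exit order.

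If $s^*$ were a chance or Minimizer state, all its successors in $R$ would have the same value as $s^*$. One of them would be earlier, by Lemma 3.1, which is impossible. So $s^*$ is a Maximizer state, and its earlier successor $t^*$ of the same value lies outside $R$. Thus an exit exists, and

$$V(t^*)=\max_{s\in R}V(s). \tag{6}$$

*Contraction.* Let $\mu$ be the largest $\mathsf{stay}$ entry before a sweep. No update produces a larger one. Let $C$ be the set of chance states removed so far. We claim that every state outside $R$ has

$$\mathsf{stay}\le\mu\Big(1-\prod_{c\in C}\lambda_c\Big).$$

This holds for the terminals at the start. Rules 2 and 3 copy an entry from outside $R$. Rule 1 gives weight at least $\lambda_c$ to such an entry and adds $c$ to $C$. So the claim is preserved, and after the sweep all entries are at most $(1-\lambda)\mu$. In particular, (5) is well defined.

*Soundness.* Let $V_{\min}$ and $V_{\max}$ be the extreme values on $S^?$. Put $x^-=\min(V_{\min},\mathsf{dec}_l)$ and $x^+=\max(V_{\max},\mathsf{dec}_u)$. We maintain the invariant

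$$l\le x^-,\qquad x^+\le u,\qquad F_s(x^-)\le V(s)\le F_s(x^+)\ \text{ for all }s .$$

It holds initially and implies the claimed bounds, since each $F_s$ is non-decreasing. Changing a decision value moves $x^-$ down or $x^+$ up within $[l,u]$, which preserves the invariant. By the choice of decision values, every comparison made at $l$ remains true at $x^-$, and every comparison made at $u$ remains true at $x^+$.

Rule 1 averages valid inequalities. In Rule 2, we have $V(s)\le V(t)\le F_t(x^+)$ and

$$F_t(x^-)=\min_iF_{s_i}(x^-)\le\min_iV(s_i)=V(s).$$

In Rule 3, we have $F_t(x^-)\le V(t)\le V(s)$, and (6) gives

$$V(s)\le V(t^*)\le F_{t^*}(x^+)\le F_t(x^+).$$

It remains to check (5). The new $u$ is at least $\mathsf{dec}_u$. If $V_{\max}>\mathsf{dec}_u$, then $x^+=V_{\max}$, and a state $s$ of this value satisfies $V_{\max}\le\mathsf{reach}_s+\mathsf{stay}_sV_{\max}$. Hence $V_{\max}\le\mathsf{reach}_s/(1-\mathsf{stay}_s)$. In either case the new $u$ is at least $x^+$. The argument for $l$ is symmetric.

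*Cost.* Keep the exits of Rule 3 in a heap, and keep the successors of each Minimizer state in a tournament tree. Every state is updated once per sweep, so every transition causes $O(1)$ operations on these structures. ∎

If the chance states are $n$ fair coins, then $\lceil2^n\ln(1/\varepsilon)\rceil$ sweeps give intervals of width at most $\varepsilon<1$. The factor $2^n$ also appears in the analysis of Ibsen-Jensen and Miltersen [12] for their modified iteration from below. The geometric-series extrapolation of SVI is retained. For example, a single chance state with a self-loop and transitions to the terminals is solved exactly in one sweep, whatever its probabilities.

## 6 Conclusion

End components of stochastic games can be removed exactly by looking at the graph alone. What separates games from MDPs is the cost: distributions must sometimes be duplicated. For robustly exact removals and any fixed bound $d\ge3$ on the number of outcomes, the worst-case size is $\Theta(m^2)$. An algorithm that chooses its exit order adaptively avoids this cost, which gives a terminating SVI for all SGs.

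Our quadratic lower bound uses menus. For removals that need only be exact under ordinary valuations, we have shown that one copy per distribution is too few and that quadratic size suffices for bounded $d$. The optimal size in that setting remains open.
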